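# Learning Subgroups with Maximum Treatment Effects without Learning the Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whom to treat often comes down to finding the rule that describes the people who benefit most. Yang et al. (2025) showed that, in a partition-based structural causal model, the best subgroup is one of the $k$ cells of the partition. They concluded that the task reduces to recovering the model by supervised learning. Their theorem assumes an exact partition and gives no sample size, and recovering the model takes $\Omega(k)$ instances.

We show that the model need not be recovered, and we determine how much data the task requires. Fix the number of features and the overlap level, and let the feature distribution and the propensity score be otherwise arbitrary and unknown. Suppose the best cell has probability at least $\alpha$. Up to logarithmic factors, finding an $\varepsilon$-optimal rule of probability at least $\alpha/2$ takes

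$$\frac1\alpha\left(\frac1{\varepsilon^2}+\frac{k^{2/3}}{\varepsilon^{4/3}}\right),\qquad \frac1\alpha\left(\frac1{\varepsilon^2}+\frac{k^{4/5}}{\varepsilon^{6/5}}\right),\qquad \frac1\alpha\left(\frac1{\varepsilon^2}+\frac{k^{6/7}}{\varepsilon^{8/7}}\right)$$

instances for many-valued discrete features, one real feature, and two or more real features, respectively. We prove matching upper and lower bounds in all three cases. The learner does not know $k$, and its guarantee extends to models with no exact partition.

## Introduction

Causal subgroup discovery looks for an interpretable rule whose members respond unusually well to a treatment. The sharpest form of the task asks for the *maximum-effect subgroup*, the one whose average treatment effect is largest.

Yang et al. (2025) studied this task when the outcome depends on the features only through the cell of a partition $K_1,\dots,K_k$. Their main theorem says that the cell with the largest effect is at least as good as every subset of the feature space. The resulting recipe is to recover the partition with a supervised learner and then pick its best cell.

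That theorem concerns the population, and it leaves three questions open: 1) how many instances are needed, 2) whether the model really has to be recovered, and 3) what remains true when the partition is only approximate. The obstacle is confounding. Inside a true cell, a difference of means is unbiased. A learned rule, however, may cut across many cells, most of which contain no data, and its apparent effect may be an instance of Simpson's paradox.

We answer the three questions. Theorem 1 replaces the unknown best cell in the theorem of Yang et al. by a rule learned from data, with an explicit error and without assuming an exact partition. Theorem 2 shows that, under the partition-based model, no learner improves on this error by more than logarithmic factors. The required sample size is polynomially smaller than $k$. Hence a nearly best subgroup can be found with too little data to fit the outcome model, and even with too little to estimate the average effect in the whole population.

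Our contribution is theoretical. The learner is polynomial for a fixed number of features, but we have not optimized it for practical use.

## Related Work

Earlier guarantees that bear on our problem follow three approaches.

The first approach learns a model and reads the subgroup off it. This is the route of Yang et al. (2025). Yang et al. (2026) extend the partition-based view to support constraints, for a non-causal quality measure. Xie, Giorgio, and Wang (2026) bound the prediction risk of optimal trees for subgroup analysis, at a cost that scales with the number of leaves. Reeve, Cannings, and Samworth (2023) and Bonvini, Kennedy, and Keele (2023) obtain minimax rates for superlevel sets of smooth functions, which is a different target. Casacuberta and Hardt (2026) show that allocating treatment among *given* groups can be cheaper than estimating their effects. Their saving is in the accuracy parameter, and ours is also in the number of cells.

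The second approach estimates the value of every candidate and maximizes it, as in policy learning (Kitagawa and Tetenov 2018; Athey and Wager 2021). It needs a known propensity score or accurate nuisance estimates, and neither is available here. Indeed, for a confounder with $k\lesssim n\log n$ values, every estimator of the mean outcome under treatment has worst-case mean squared error $\gtrsim (k/(n\log n))^2+1/n$ (Zeng et al. 2024, Theorem 2). Tan and Syrgkanis (2026) give a matching estimator. We borrow balancing weights from this literature (Zubizarreta 2015; Kallus 2018), but apply them only to rules that pass a test.

The third approach tests without learning. Xu and Vreeken (2026) penalize dependence on the features inside a subgroup in order to give it a causal reading. Technically closest to us is closeness testing of distributions, where our three pairs of exponents first appeared:

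- $k^{2/3}/\varepsilon^{4/3}$ on discrete domains (Chan et al. 2014; Diakonikolas, Kane, and Nikishkin 2017);
- $k^{4/5}/\varepsilon^{6/5}$ for $k$ intervals (Diakonikolas, Kane, and Nikishkin 2015);
- $k^{6/7}/\varepsilon^{8/7}$ as a lower bound for $k$ boxes (Diakonikolas, Kane, and Liu 2024).

From these works we take dyadic grids built on sample points, the fact that two random points span a box of substantial mass, the masking of light regions by heavy ones, the diamond-shaped hard distribution, and the Ramsey reduction to order-based procedures. We prove the versions that we need.

The testing results do not give ours. Closeness testing also costs $\sqrt k/\varepsilon^2$, which exceeds our bounds for small $\varepsilon$, and the upper bound stated by Diakonikolas, Kane, and Liu has a power of $1/\varepsilon$ that is doubly exponential in the dimension. Our new step is to bound the confounding bias that survives *both* a test and reweighting, and to show that this bias is the price of finding the best subgroup.

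## Theory

We fix the model, define the learning problem, and state the upper and lower bounds.

### Preliminaries

**Structural causal models.** Let $X=N_X$, $T=f_T(X,N_T)\in\{0,1\}$ and $Y=f_Y(T,X,N_Y)\in[0,1]$, with independent noises. We assume overlap: $P(T=t\mid X)\ge\eta>0$ for both $t$. Nothing else is assumed about the law of $(X,T)$. Write

$$\mu_t(x)=E[Y\mid X=x,do(T:=t)]=E[Y\mid X=x,T=t].$$

A subgroup $Q$ with $P(Q):=P(X\in Q)>0$ has effect $A(Q)=E[\mu_1(X)-\mu_0(X)\mid X\in Q]$.

**Features and rules.** A *rule* is a subset of the feature space $\mathcal X$ that restricts each feature to an interval, as a leaf of a decision tree does. We treat three feature spaces, indexed by $r$.

| Feature space $\mathcal X$ | $r$ |
|---|---|
| $\{1,\dots,M\}^d$ | 2 |
| $\mathbb R$ | 3 |
| $\mathbb R^d$ with $d\ge2$ | 4 |

For real features we put $M=1$ in all formulas. The notation $\lesssim$ hides constants that depend only on $d$ and $\eta$.

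### Causal subgroup discovery from a finite sample

**Definition 1 (Partition-based model).** A model is a *$k$-cell model* if $\mathcal X$ is partitioned into at most $k$ rules, called cells, and $f_Y$ depends on $X$ only through its cell.

In such a model every $A(Q)$ is an average of cell effects, so the best cell $K^*$ satisfies

$$A(Q)\le A(K^*)\quad\text{for all subgroups }Q.\tag{1}$$

This is the main theorem of Yang et al. (2025). The next definition lets us go beyond exact partitions. In it, $n$ is the sample size parameter.

**Definition 2 (Approximation error and flat rules).** Let
$$\gamma_k=\max_t\inf_g E|\mu_t(X)-g(X)|,$$
where $g:\mathcal X\to[0,1]$ ranges over functions that are constant on the parts of some partition into at most $k$ rules. A rule $K$ is *flat* if $\sup_K\mu_t-\inf_K\mu_t\le(nP(K))^{-1/4}$ for both $t$.

In a $k$-cell model, $\gamma_k=0$ and every cell is flat.

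A learner receives i.i.d. copies of $(X,T,Y)$ and a support level $\alpha$. It must return a rule $\hat Q$ with $P(\hat Q)\ge\alpha/2$ and a large effect. The attainable error is

$$\rho_r(m,k)=\min\left\{1,\ \frac1{\sqrt m}+\frac{k^{1-1/r}}{m^{1-1/(2r)}}\right\},\qquad m=n\alpha .$$

### Our main results

**Theorem 1 (Upper bound).** There are constants $C_0=C_0(d)$ and $C=C(d,\eta)$ with the following property. Let $\delta\in(0,1/2)$, $n\ge2$, $u=C_0\log(nM/\delta)$ and $n\alpha\ge Cu$. Run the learner of the next section on $3n$ instances. For every $k\ge1$ and every flat rule $K$ with $P(K)\ge\alpha$, with probability at least $1-\delta$,

$$P(\hat Q)\ge\frac\alpha2,\qquad A(K)\le A(\hat Q)+Cu^{3d+4}\left(\rho_r(n\alpha,k)+\frac{\gamma_k}{\alpha}\right).$$

In particular, in a $k$-cell model with $P(K^*)\ge\alpha$, with probability at least $1-\delta$,

$$A(Q)\le A(\hat Q)+Cu^{3d+4}\rho_r(n\alpha,k)\quad\text{for all subgroups }Q.\tag{2}$$

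**Theorem 2 (Lower bound).** There are absolute constants $c',C'>0$ with the following property. Let $k\ge3$, $\eta\le1/4$, $\alpha\le1/24$ and $n\alpha\ge1$. If $r=2$, let $M\ge C'(n\alpha+k)$. For every possibly randomized learner that maps $n$ instances to a rule $\hat Q$, there is a $k$-cell model with binary $Y$ and $P(K^*)\ge\alpha$ in which, with probability at least $1/4$,

$$P(\hat Q)<\alpha/2\qquad\text{or}\qquad A(\hat Q)\le A(K^*)-c'\rho_r(n\alpha,k).$$

Theorem 1 is proved in the next section and Theorem 2 in Appendix II. Solving $\rho_r\asymp\varepsilon$ gives the sample complexity.

**Corollary 1.** Fix $d$ and $\eta\le1/4$. Let $k\ge3$, $\alpha\le1/24$, and let $\varepsilon$ be below a small constant. If $r=2$, let $M$ exceed a large constant times $k/\varepsilon^2$. Over $k$-cell models with $P(K^*)\ge\alpha$, the number of instances necessary and sufficient to obtain $P(\hat Q)\ge\alpha/2$ and $A(\hat Q)\ge A(K^*)-\varepsilon$ with probability $0.9$ is

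$$\frac1\alpha\left(\frac1{\varepsilon^2}+\frac{k^{(2r-2)/(2r-1)}}{\varepsilon^{2r/(2r-1)}}\right),$$

up to factors polylogarithmic in $kM/(\alpha\varepsilon)$.

Inequality (2) is (1) with a learned rule in place of the unknown cell. The index $r$ has a concrete meaning: in the hardest models, it is the number of instances that must fall in one small region before that region shows any sign of heterogeneity.

Some restriction on $d$ is needed. The next result, also proved in Appendix II, excludes every sample bound of the form $\mathrm{poly}(d)\,k^{a}$ with $a<1$.

**Proposition 1.** Let $p\ge1$ be an integer, $k\ge2^{p+1}$ and $n\le k/2^p$. There is a discrete feature space with $M\le k$ and $d\le2+p(100k)^{1/p}$ on which every learner, with probability at least $0.4$, fails to achieve $A(\hat Q)>A(K^*)-1/6$ in some $k$-cell model with $P(K^*)=1/2$ and $\eta=1/4$.

## Learning the Subgroup from Data

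The learner discards rules on which the outcome visibly depends on the features, and ranks the others by a weighted estimate. It uses $\alpha$, $\eta$ and $\delta$, but not $k$.

Split the data into parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $n$. Below, $i$ indexes $\mathcal D_3$, and $N(R)$ is the number of its points in $R$.

**Step 1: candidates.** Let $\mathcal Q$ contain the closed boxes whose endpoints, in each feature, are values of that feature in $\mathcal D_1$. Then $|\mathcal Q|\le n^{2d}$.

**Step 2: grids.** For each feature, take as grid points its values in $\mathcal D_2$, or all of $1,\dots,M$ if $r=2$. The grid points and the open gaps around them cut the line into at most $2^b$ *elementary intervals*, where $b=\lceil\log_2(2\max(n,M)+1)\rceil$. At level $l\in\{0,\dots,b\}$, merge them from the left in groups of $2^l$.

Choosing one level per feature gives a product partition $\Pi$ of $\mathcal X$, whose parts we call *blocks*. Put $L=(2b)^d\lesssim u^d$. There are at most $L$ partitions, and every closed box with endpoints on the grid is a disjoint union of at most $L$ blocks.

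**Step 3: test.** For $Q\in\mathcal Q$, $t\in\{0,1\}$, $c\in\{0,1/n,\dots,1\}$ and a block $B$, let $I_B=\{i:X_i\in B\cap Q,\ T_i=t\}$ and $n_B=|I_B|$. Set

$$Z_\Pi=\sum_{B\in\Pi:\ n_B\ge2}\frac1{n_B}\sum_{i\ne i'\in I_B}(Y_i-c)(Y_{i'}-c).$$

The triple $(Q,t,c)$ *passes* if $Z_\Pi\le(C_1+3)u\sqrt{N(Q)}$ for all $\Pi$, where $C_1$ is the absolute constant in (8). The rule $Q$ is *admissible* if $N(Q)\ge0.7n\alpha$ and, for each $t$, some triple $(Q,t,c)$ passes. Let $c_t(Q)$ be the smallest such $c$.

**Step 4: weights.** Using only the pairs $(X_i,T_i)$, find $w_i\in[0,1/\eta]$ such that $w_{ti}=w_i\mathbf 1\{T_i=t\}$ satisfies

$$\Big|\sum_{X_i\in R}(w_{ti}-1)\Big|\le\eta^{-1}\sqrt{uN(R)}\quad\text{for all rules }R\text{ and both }t.\tag{3}$$

Rules cut out at most $n^{2d}$ nonempty subsets of $\mathcal D_3$, so this is a linear program of polynomial size.

**Step 5: selection.** Return the admissible rule that maximizes $\hat A(Q)=\hat\mu_1(Q)-\hat\mu_0(Q)$, where

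$$\hat\mu_t(Q)=c_t(Q)+\frac1{N(Q)}\sum_{X_i\in Q}w_{ti}\big(Y_i-c_t(Q)\big).$$

If (3) is infeasible or no rule is admissible, return $\mathcal X$.

### Why the learned subgroup is nearly optimal

*With high probability* (w.h.p.) means outside an event of probability $(nM)^{O_d(1)}e^{-u}$. There are at most $2(n+1)n^{2d}$ triples. Hence a statement that holds w.h.p. for each triple, given $\mathcal D_1$, holds w.h.p. for all triples at once. We take $C_0$ so large that $u\ge1$ and the total failure probability is at most $\delta$.

Fix a triple $(Q,t,c)$. For a set $R$, define

$$\ell(R)=nP(X\in R\cap Q,\,T=t),\qquad \nu(R)=nE\big[(Y-c)\mathbf 1\{X\in R\cap Q,\,T=t\}\big].$$

The heterogeneity visible on the grids is

$$\mathcal E=\sum_\Pi\sum_{B\in\Pi}e(B),\qquad e(B)=\frac{\nu(B)^2}{\max(1,\ell(B))}.$$

**Lemma 1.** W.h.p., every triple with $N(Q)\ge1$ satisfies the following.

1. If $|\mu_t-c|\le(2/N(Q))^{1/4}$ on $Q$, then the triple passes.
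2. If the triple passes, then $\mathcal E\lesssim u^{d+2}\sqrt{N(Q)}$.

We next compare $\mathcal E$ with the heterogeneity across the unknown cells. Choose $g$ as in Definition 2 with $E|\mu_t-g|\le\gamma_k+1/n$. Let $R_j$ be the intersections of its parts with $Q$, omitting null sets, and let $g_j$ be its value on $R_j$. There are at most $k$ sets $R_j$, and each is a rule. Put

$$\lambda_j=nP(R_j),\qquad \Delta_j=nE\big[|\mu_t(X)-g_j|\mathbf 1\{X\in R_j\}\big],\qquad\omega=\eta\beta/L,$$

where $\beta=\beta(d)\le1/2$ is the constant of Lemma 3 in Appendix I. Let $a_j=g_j-c$ if $\omega\lambda_j|g_j-c|\ge2\Delta_j$, and $a_j=0$ otherwise.

For $R\subseteq R_j$ we have $|\nu(R)-(g_j-c)\ell(R)|\le\Delta_j$. Therefore

$$R\subseteq R_j,\quad \ell(R)\ge\omega\lambda_j\quad\Longrightarrow\quad|\nu(R)|\ge|a_j|\,\ell(R)/2.\tag{4}$$

Define the remainder $\zeta=\mu_t-c-a_j$ on $R_j$. Then $|\zeta|\le1$ and $nE[|\zeta|\mathbf 1_{R_j}]\le\Delta_j+2\Delta_j/\omega$, so

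$$nE[|\zeta|\mathbf 1_Q]\lesssim u^d(n\gamma_k+1).\tag{5}$$

**Lemma 2.** W.h.p., every triple satisfies

$$H:=\sum_ja_j^2\min(\lambda_j^r,\lambda_j)\lesssim u^{2d+1}(\mathcal E+1).$$

Both lemmas are proved in Appendix I.

**Proof of Theorem 1.** Write $m=n\alpha$.

*The weights exist.* Take $w_i$ to be the inverse of the true probability of treatment $T_i$ given $X_i$. Given the features, the $w_{ti}$ are independent over $i$, lie in $[0,1/\eta]$, and have mean one. Hoeffding's inequality and a union bound give (3) w.h.p.

*Admissible rules are large.* Since $m\ge Cu$, Bernstein's inequality gives, w.h.p.,

$$|N(Q)-nP(Q)|\le0.1\max(m,nP(Q))\quad\text{for all }Q\in\mathcal Q.\tag{6}$$

Hence every admissible rule has $P(Q)\ge0.6\alpha$.

*A rule close to $K$ is admissible.* Let $Q_K\subseteq K$ be the bounding box of the points of $\mathcal D_1$ in $K$. For a feature $l$, choose $s$ with
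$$P(K\cap\{x_l<s\})\le u/n\le P(K\cap\{x_l\le s\}).$$
The sample misses the latter set with probability at most $e^{-u}$. Arguing in this way for all $2d$ faces gives $P(K\setminus Q_K)\le2du/n\le0.1\alpha$ w.h.p. Consequently $|A(Q_K)-A(K)|\le4du/m$.

By (6), $0.8m\le N(Q_K)\le1.1nP(K)$. By flatness, for each $t$ some allowed $c$ satisfies $|\mu_t-c|\le(nP(K))^{-1/4}\le(2/N(Q_K))^{1/4}$ on $K$. Lemma 1(1) shows that $Q_K$ is admissible.

*Admissible rules are evaluated accurately.* Let $Q$ be admissible, $c=c_t(Q)$, $N=N(Q)$ and $\bar\mu=E[\mu_t(X)\mid X\in Q]$. With sums over $X_i\in Q$,

$$
\begin{aligned}
N(\hat\mu_t(Q)-\bar\mu)={}&\underbrace{\sum_i(\mu_t(X_i)-\bar\mu)}_{\text{(a)}}+\underbrace{\sum_iw_{ti}(Y_i-\mu_t(X_i))}_{\text{(b)}}\\
&+\underbrace{\sum_i(w_{ti}-1)\zeta(X_i)}_{\text{(c)}}+\underbrace{\sum_ja_j\sum_{X_i\in R_j}(w_{ti}-1)}_{\text{(d)}}.
\end{aligned}
$$

The following bounds on absolute values hold w.h.p. for all triples, and so for the data-dependent $c$. Fact (F1) is the Chernoff bound stated in Appendix I.

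(a) This is at most $\sqrt{uN}$, by Hoeffding's inequality given which points lie in $Q$.

(b) This is at most $\eta^{-1}\sqrt{uN}$, by Hoeffding's inequality given all $(X_i,T_i)$, which determine the weights.

(c) This is $\lesssim u^d(n\gamma_k+1)$, by $|w_{ti}-1|\le1/\eta$, (F1) and (5).

(d) By (3), this is at most $\eta^{-1}\sqrt u\sum_j|a_j|\sqrt{N(R_j)}$. For the sets with $\lambda_j\le1$, use $\sqrt{N(R_j)}\le N(R_j)$ and apply (F1) to $\sum_{\lambda_j\le1}|a_j|N(R_j)$. For each of the at most $n$ other sets, (F1) gives $N(R_j)\le3u\lambda_j$. Thus

$$
\begin{aligned}
\sum_j|a_j|\sqrt{N(R_j)}&\le u+2\sum_{\lambda_j\le1}|a_j|\lambda_j+\sqrt{3u}\sum_{\lambda_j>1}|a_j|\sqrt{\lambda_j}\\
&\le u+2k^{1-1/r}H^{1/r}+\sqrt{3ukH},
\end{aligned}
$$

by Hölder's inequality with $|a_j|^r\le a_j^2$, and by Cauchy–Schwarz. Considering $k\le H$ and $k>H$ separately shows that $\sqrt{kH}\le H+k^{1-1/r}H^{1/r}$.

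Lemmas 1(2) and 2 give $H\lesssim u^{3d+3}\sqrt N$. We add the four bounds, divide by $N\ge0.7m$, and sum over $t$. Every admissible $Q$ then satisfies

$$|\hat A(Q)-A(Q)|\lesssim u^{3d+4}\left(\frac1{\sqrt m}+\frac{k^{1-1/r}}{m^{1-1/(2r)}}+\frac{\gamma_k}\alpha\right).\tag{7}$$

Finally, $\hat A(\hat Q)\ge\hat A(Q_K)$. Apply (7) to both rules and use $|A(Q_K)-A(K)|\le4du/m$. Effects lie in $[-1,1]$, which accounts for the minimum in $\rho_r$. Taking $K=K^*$ and using (1) gives (2). ∎

### The advantage over recovering the partition

Fitting the outcome model needs $\Omega(k)$ instances. To see this, take $k$ equally likely feature values with independent, uniformly random $\mu_1\in\{0,1\}$. With $n\le k/2$, at least half of the values are unseen, and every fit has expected $L_1$ error at least $1/4$. Evaluating every candidate rule is nearly as costly, since the bound of Zeng et al. already applies to the rule $Q=\mathcal X$.

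Our learner avoids both costs because (7) is claimed only for admissible rules. For example, let $\alpha$ be constant, $n=k^{0.9}$, and $M$ at most polynomial in $k$. Then the error in (2) tends to zero in all three feature spaces, although neither $\mu_1$ nor $A(\mathcal X)$ can be estimated uniformly consistently.

The test and the weights have different roles. The test limits the total contribution of cells too small to be balanced. The weights correct mild heterogeneity across larger cells, which the test may miss. This is why Corollary 1 has no $\sqrt k/\varepsilon^2$ term.

## Conclusion and Discussion

We strengthened the statement that the best subgroup is a cell to a finite-sample guarantee, and proved that the guarantee is minimax optimal up to logarithms under the partition-based model. For a fixed number of features, the reduction to supervised learning is polynomially wasteful in $k$. The upper bound also holds, with an approximation term, when there is no exact partition.

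Several limitations remain. We assume no hidden confounders, rules with interval literals, and a factor two of slack in the support. The constants grow very quickly with $d$. We do not claim optimal dependence on $d$, $\eta$ or $\gamma_k$, nor optimal logarithmic factors. A practical search over admissible rules is a natural next step.

## Appendix I: Additional Proofs

We use three standard facts.

**(F1)** Let $V$ be a sum of independent or negatively associated variables in $[0,1]$. Each of $V\ge EV/2-u$ and $V\le2EV+u$ fails with probability at most $e^{-u}$, by Markov's inequality for $e^{-V}$ and $e^V$. The lower bound also holds for an adapted sequence, with $EV$ replaced by a sum of deterministic lower bounds on the conditional means. Nondecreasing functions of distinct multinomial counts are negatively associated (Dubhashi and Ranjan 1998).

**(F2)** For $s\in\{1,2\}$, a binomial variable with $n\ge2$ trials and mean $\lambda$ is at least $s$ with probability $\gtrsim\min(1,\lambda^s)$.

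**(F3)** Let $\xi_i\in[-1,1]$ be independent and centered, and let the matrix $\Gamma$ have zero diagonal. With probability at least $1-2e^{-u}$, $|\xi^\top\Gamma\xi|$ is at most an absolute constant times $\|\Gamma\|_F\sqrt u+\|\Gamma\|_{\rm op}u$ (Rudelson and Vershynin 2013).

**Proof of Lemma 1.** Condition on $\mathcal D_1$ and $\mathcal D_2$, and fix a triple and a partition $\Pi$. Let $\theta_B=\nu(B)/\ell(B)$, with $0/0=0$, and put

$$S=\sum_{B\in\Pi}(n_B-1)_+\theta_B^2.$$

Condition further on $N(Q)$ and the sets $I_B$. The variables $\xi_i=Y_i-c-\theta_B$, for $i\in I_B$, are independent and centered, and each has range of length one. Expanding $Z_\Pi$ gives

$$Z_\Pi-S=2\sum_{B:\,n_B\ge1}\Big(1-\frac1{n_B}\Big)\theta_B\sum_{i\in I_B}\xi_i+\xi^\top\Gamma\xi,$$

where $\Gamma_{ii'}=1/n_B$ for distinct $i,i'\in I_B$ and all other entries vanish.

The squared coefficients of the linear term sum to at most $4S$. By Hoeffding's inequality, its absolute value is w.h.p. at most $\sqrt{2Su}\le S/2+u$. Also $\|\Gamma\|_{\rm op}\le1$ and $\|\Gamma\|_F^2\le N(Q)$. By (F3), there is an absolute constant $C_1$ such that, w.h.p.,

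$$|Z_\Pi-S|\le S/2+C_1u\sqrt{N(Q)}.\tag{8}$$

Under the hypothesis of part 1, $S\le\sqrt{2N(Q)}$, so the triple passes by (8).

For part 2, passing and (8) give $S\lesssim u\sqrt{N(Q)}$. Note that $e(B)=\theta_B^2\min(\ell(B)^2,\ell(B))$. At most $n$ blocks of $\Pi$ have $\ell(B)\ge8u$. By (F1), w.h.p. each of them has $n_B-1\ge\ell(B)/4$, so together they contribute at most $4S$. For the others, w.h.p.,

$$\sum_{\ell(B)<8u}e(B)\le8u\sum_B\theta_B^2\min(1,\ell(B)^2)\lesssim u\Big(\sum_B\theta_B^2\mathbf 1\{n_B\ge2\}+u\Big)\le u(S+u),$$

by (F2) and (F1). Thus $\sum_{B\in\Pi}e(B)\lesssim u^2\sqrt{N(Q)}$. Summing over the at most $L$ partitions finishes the proof. ∎

The next lemma is due to Diakonikolas, Kane, and Liu (2024). We include the short proof.

**Lemma 3.** There is $\beta=\beta(d)\in(0,1/2]$ such that, for every distribution on $\mathbb R^d$, the closed box spanned by two independent draws has mass at least $\beta$ with probability at least $\beta$.

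**Proof.** Apply the Erdős–Szekeres theorem once per coordinate. This gives $q=q(d)$ such that every sequence of $q$ points has a three-term subsequence that is weakly monotone in each coordinate. Its middle point lies in the box spanned by the other two. By exchangeability, a third draw lies in the box spanned by the first two with probability at least $q^{-3}$. This probability is the expected mass of the box, so $\beta=q^{-3}/2$ works. ∎

**Proof of Lemma 2.** Condition on $\mathcal D_1$ and fix a triple. Call $j$ *captured* if some block $B\subseteq R_j$ has $P(B)\ge\beta P(R_j)/L$. Such a block has $\ell(B)\ge\omega\lambda_j$, and different $j$ give different blocks. By (4),

$$\sum_{j\text{ captured}}a_j^2\min(\lambda_j^2,\lambda_j)\le4\omega^{-2}\mathcal E\lesssim u^{2d}\mathcal E.\tag{9}$$

*Discrete features.* Each $R_j$ is a union of at most $L$ blocks, so every $j$ is captured. Then (9) proves the lemma for $r=2$.

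*Real features, exponent four.* This part applies to every $d\ge1$. Let $n_j$ count the points of $\mathcal D_2$ in $R_j$. Two such points span a subset of $R_j$ that is a union of at most $L$ blocks. Condition on which $R_j$, if any, contains each point. By Lemma 3, disjoint pairs in $R_j$ then give independent chances, each at least $\beta$, of capturing $j$.

At most $n$ indices have $\lambda_j\ge8u/\beta$. By (F1), w.h.p. each has at least $u/\beta$ disjoint pairs. So w.h.p. all are captured, and (9) bounds their contribution to $H$.

Put $v_j=a_j^2\min(1,\lambda_j^2)\in[0,1]$. Use the first pair in each $R_j$ with $n_j\ge2$. Then (F1) and (9) give, w.h.p.,

$$\sum_{n_j\ge2}v_j\lesssim\sum_{j\text{ captured}}v_j+u\lesssim u^{2d}\mathcal E+u.\tag{10}$$

Applying (F2) and (F1) to the counts gives, w.h.p.,

$$\sum_ja_j^2\min(1,\lambda_j^4)=\sum_jv_j\min(1,\lambda_j^2)\lesssim\sum_{n_j\ge2}v_j+u.$$

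For $\lambda_j<8u/\beta$ we have $\min(\lambda_j^4,\lambda_j)\lesssim u\min(1,\lambda_j^4)$. This proves the lemma with exponent four.

*One real feature, exponent three.* The terms with $\lambda_j>1$ are the same as for exponent four. For the others, (F2) and (F1) give, w.h.p.,

$$\sum_{\lambda_j\le1}a_j^2\lambda_j^3\lesssim\sum_{\lambda_j\le1,\ n_j\ge1}v_j+u.$$

In view of (10), it suffices to show that $\sum_{j\in\mathcal J}v_j\lesssim u\mathcal E+u$, where $\mathcal J=\{j:\lambda_j\le1,\ n_j=1,\ a_j\ne0\}$.

Condition on the memberships of all points of $\mathcal D_2$, and on all positions except those of the single points $x_j\in R_j$, $j\in\mathcal J$. Reveal these from left to right. Let $x_j^-$ be the last grid point to the left of the interval $R_j$, or $-\infty$ if there is none. It is known before $x_j$ is revealed.

Put $z_j=\eta|a_j|\lambda_j/8$. Call $x\in R_j$ *bad* if both $|\nu((x_j^-,x))|$ and $|\nu((x_j^-,x])|$ are at most $z_j$. If $x\le x'$ are bad, then $|\nu([x,x'])|\le2z_j$. This forces $P([x,x'])\le P(R_j)/2$, since otherwise $\ell([x,x'])>\eta\lambda_j/2\ge\omega\lambda_j$ and (4) would give $|\nu([x,x'])|>2z_j$.

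The bad set lies in an increasing union of such intervals. Hence $x_j$ is bad with conditional probability at most $1/2$, and the sequential form of (F1) gives, w.h.p.,

$$\sum_{j\in\mathcal J}v_j\le4\sum_{j\in\mathcal J:\ x_j\text{ not bad}}v_j+4u.$$

If $x_j$ is not bad, one of the blocks $(x_j^-,x_j)$ and $\{x_j\}$ has $|\nu|>z_j/2$. The singleton has $\ell\le\lambda_j\le1$. By the quantile transform, the masses of the open gaps are bounded by uniform spacings. So all gaps have $\ell\le u$, except with probability $(n+1)e^{-u}$. The chosen block therefore has $e(B)\ge z_j^2/(4u)\gtrsim v_j/u$. Different $j$ give different blocks, so the last sum is $\lesssim u\mathcal E$. ∎

## Appendix II: Proofs of the Lower Bounds

For $s\in\{-1,0,1\}$, define a law for the *label* $(T,Y)\in\{0,1\}^2$ by

$$\pi_s(t,y)=\tfrac14\big(1+s(t+y-1)\big).$$

| $s$ | $P(T=1)$ | $\mu_1$ | $\mu_0$ | effect |
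|---|---|---|---|---|
| $0$ | $1/2$ | $1/2$ | $1/2$ | $0$ |
| $1$ | $3/4$ | $2/3$ | $1$ | $-1/3$ |
| $-1$ | $1/4$ | $0$ | $1/3$ | $-1/3$ |

Both $\pi_1$ and $\pi_{-1}$ have a negative effect, yet their average is $\pi_0$. We hide them in a *gadget*, which is a feature distribution together with a sign function $s(x)$:

- for $r=2$, a single point with $s=1$;
- for $r=3$, the uniform law on $[-1,1]$ with $s(x)=\operatorname{sign}x$;
- for $r=4$, the uniform law on the diamond $|x_1|+|x_2|=1$ with $s(x)=\operatorname{sign}(x_1x_2)$.

The *order pattern* of a list of points records their order in each coordinate.

**Lemma 4.** Draw a fair sign $\sigma$ and $j\le r-1$ independent gadget points, and label each point $x$ independently from $\pi_{\sigma s(x)}$. Given the order pattern, the labels are i.i.d. from $\pi_0$.

**Proof.** Let $s_i$ be the sign of point $i$, and let $\chi_i=t_i+y_i-1$. Averaging over $\sigma$ removes the odd terms of the likelihood. Since $j\le3$, the probability of the labels given the points is

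$$4^{-j}\Big(1+\sum_{i<i'}\chi_i\chi_{i'}s_is_{i'}\Big).$$

By exchangeability, it suffices to show that $s_1s_2$ has integral zero on each order pattern. For $r=2$ there is no pair. For $r=3$, symmetry makes both integrals equal to $\frac12(Es_1)^2=0$.

Let $r=4$. Given either coordinate, $s$ is a fair sign, so it integrates to zero on every axis-parallel half-plane. At any point of the diamond, an outward open quadrant has no mass. Hence $s$ integrates to zero on all four quadrants at that point. This settles $j=2$.

For $j=3$, let $F_{ii'}$ be the integral of $s_1s_2$ on the event that point $i$ is the median in the first coordinate and point $i'$ is the median in the second. Reflecting a coordinate preserves $s_1s_2$ and reverses the order in that coordinate. So each of the four patterns in this event has integral $F_{ii'}/4$. The matrix $F$ has three properties.

- It is symmetric, by exchanging the coordinates.
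- Its rows sum to zero, because the signs are independent and fair given the first coordinates.
- Its diagonal is zero. If point $i$ is the median twice, the other two lie in opposite quadrants at it. Given point $i$ they are independent, and at least one of them contributes the integral of $s$ over a quadrant.

A symmetric $3\times3$ matrix with zero diagonal and zero row sums vanishes. ∎

**Proof of Theorem 2.** Setting extra features to constants, we may assume that $d=1$ for $r\le3$ and $d=2$ for $r=4$. For $r=2$, translate the feature values so that $0$ is a median value.

The models have mass at the origin and on two *sides*, the open positive and negative orthants. At the origin, $T$ is fair, $\mu_1=0$ and $\mu_0=1$. One side is *genuine* and has labels from $\pi_0$. The other is a *decoy*. A rule that meets both sides contains the origin.

Let $m=n\alpha$ and $h=\lceil C_2m\rceil$, for a large absolute constant $C_2$.

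*Few cells.* Suppose $k<26\sqrt h$, so that $\rho_r(m,k)=O(m^{-1/2})$. Put one atom of mass $\alpha$ on each side and the remaining mass at the origin. On the decoy, let $T$ be fair, $\mu_0=1/2$ and $\mu_1=1/2-\varepsilon_0$, where $\varepsilon_0=1/(20\sqrt m)$. This is a three-cell model.

A rule of positive mass with effect above $-\varepsilon_0$ contains only the genuine atom. For the two choices of genuine side, the laws of the data have Kullback–Leibler divergence at most $3m\varepsilon_0^2<0.01$. By Pinsker's inequality, no learner identifies the genuine side with probability $3/4$ under both.

*Many cells: construction.* Now suppose $k\ge26\sqrt h$. Set

$$\kappa=\big\lfloor\min\big(k/13,\ h^{(2r-1)/(2r-2)}\big)\big\rfloor,\quad J=h+\kappa,\quad q=\frac\kappa J,\quad\lambda=\frac1{30}\Big(\frac{\sqrt h}{\kappa}\Big)^{1/r}.$$

Then $\kappa\ge\sqrt h$, $\lambda\le1$ and $\kappa\lambda\le h$. Moreover, $\kappa\lambda/h$ is at least an absolute constant times $\rho_r(m,k)$.

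Each side has $J$ *sites*, each holding a copy of the gadget. For $r=2$, the sites are $\pm1,\dots,\pm J$. For $r=4$, positive site $i$ is inscribed in the square

$$\Big[\frac{i-1}J,\frac iJ\Big]\times\Big[1+\frac{i-1}J,1+\frac iJ\Big],$$

and the negative sites are obtained by adding $(2,2)$ and negating. For $r=3$, the sites occupy the projections of these squares on the first axis.

Independently, make each site *light*, with weight $\lambda$, with probability $q$. Otherwise it is *heavy*, with weight $1$. The origin has weight $h/(4\alpha)$. Dividing by the total weight $W$ gives the feature distribution. Each light decoy site draws its own fair sign $\sigma$ and has labels from $\pi_{\sigma s(x)}$. All other sites have labels from $\pi_0$.

Call the configuration *regular* if, on both sides and for all $i$, the number of light sites among the first $i$ is within $\min(h,\kappa)/200$ of $qi$. Since $Jq(1-q)\le\min(h,\kappa)$, Kolmogorov's maximal inequality gives regularity with probability at least $0.99$ when $C_2$ is large.

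In a regular configuration, each side has weight in $[h/2,3h]$, and $h/(4\alpha)\le W\le h/(2\alpha)$. Cut the space into slabs along the first coordinate. The genuine side and the origin each need one cell. The at most $2\kappa$ light decoy sites need at most four cells each, and the rest of the decoy needs at most $2\kappa+1$. The total is at most $10\kappa+3\le k$. All effects are nonpositive, so the genuine cell is a best cell. It has effect $0$ and probability at least $\alpha$.

*A good rule reveals the genuine side.* Call $Q$ *good* if $P(Q)\ge\alpha/2$ and $A(Q)>-\kappa\lambda/(270h)$. Fix a regular configuration. A rule containing the origin has effect at most $-1/2$, so it is not good.

Suppose that $P(Q)\ge\alpha/2$ and all the mass of $Q$ lies on the decoy. Its weight is at least $h/8$. It contains every site strictly between the first and the last site that it meets, and this run has weight at least $h/8-2\ge h/10$.

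By regularity, a run of $i$ sites has weight at most $2hi/J+h/100$. Hence $i/J\ge0.045$, and the run contains at least $0.045\kappa-0.01\kappa\ge\kappa/30$ light sites. Thus

$$A(Q)\le-\frac13\cdot\frac{\kappa\lambda/30}{3h}=-\frac{\kappa\lambda}{270h}.$$

A good rule therefore avoids the origin and has mass on the genuine side. It cannot also meet the other side.

Let $\psi(\mathcal D)$ be the probability that the learner's output on data $\mathcal D$ meets the positive side. Suppose, for a contradiction, that the learner returns a good rule with probability at least $3/4$ in every $k$-cell model with $A(K^*)=0$ and $P(K^*)\ge\alpha$. Averaging over configurations gives

$$E_+\psi-E_-\psi\ge0.48,\tag{11}$$

where the subscript names the genuine side.

*Reduction to order patterns.* This step is needed only for $r\ge3$. Call a dataset *tie-free* if its nonzero feature entries have distinct absolute values. Its *type* consists of the labels, the signs of all entries, and the ranks of those absolute values. There are finitely many types.

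A type with $p$ nonzero entries and a $p$-subset of the positive integers together determine a dataset. Color each $p$-subset by the list of the resulting values of $\psi$ over all such types, rounded to multiples of $0.01$. By the infinite Ramsey theorem, some set $\{\phi(1)<\phi(2)<\cdots\}$ is monochromatic for every $p\le dn$. On tie-free datasets with nonzero absolute values in this set, $\psi$ is within $0.01$ of a $[0,1]$-valued function of the type.

Put $\phi(0)=0$, and apply to every feature the map

$$z\mapsto\operatorname{sign}(z)\,\phi(\lceil2JG|z|\rceil),$$

where $G$ is a large integer. This map is nondecreasing and preserves signs. Cell boundaries are multiples of $1/(2J)$ and carry no mass, apart from the origin. So the image of a regular model is again a $k$-cell model. The preimage of a rule is a rule with the same probability and effect. Hence (11) holds for the image models.

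For large $G$, the transformed sample is tie-free with probability at least $0.99$, and it then has the type of the original sample. So some function of the original type satisfies (11) with $0.44$ in place of $0.48$.

*The two sides cannot be told apart.* Draw a $\mathrm{Poisson}(W)$ number of instances and keep the first $n$. Since $W\ge C_2n/4$, there are enough instances with probability at least $0.99$.

The *record* of a site consists of its count, the order pattern of its points, and their labels. The record of the origin consists of its count and labels. Given the genuine side, and averaging over configurations, the records are independent. Together with a uniformly random interleaving, they determine the type of the kept sample. For $r=2$ they determine the sample itself. Hence the two laws of the records, for the two choices of genuine side, have total variation distance at least $0.42$.

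Let $P_0$ and $P_1$ be the laws of the record of a genuine site and a decoy site. They share the law of the count and the pattern. Count $j$ has probability at least $(1-q)e^{-1}/j!$. The two laws differ only through light sites, which produce count $j$ with probability $qe^{-\lambda}\lambda^j/j!$.

For a light decoy site with count $j$, the likelihood ratio of the labels given the pattern, relative to $\pi_0^{\otimes j}$, lies in $[0,2^j]$. By Lemma 4 it equals $1$ for $j<r$. Therefore

$$J\chi^2(P_1\|P_0)\le J\sum_{j\ge r}\frac{(q\lambda^j/j!)^2\,4^j}{(1-q)e^{-1}/j!}\le e^5\frac{\kappa^2\lambda^{2r}}h=\frac{e^5}{30^{2r}}<2\cdot10^{-4}.$$

It follows that
$$\mathrm{TV}(P_1^{\otimes J},P_0^{\otimes J})\le\tfrac12\big(e^{J\chi^2(P_1\|P_0)}-1\big)^{1/2}<0.01.$$
The origin has the same law in both cases. Exchanging the sides thus changes the law of all records by less than $0.02$ in total variation. This contradicts the bound $0.42$. ∎

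**Proof of Proposition 1.** Let $J=\lfloor(k-1)/2^p\rfloor$, so that $n\le4J$. Let $D=\lceil p(100k)^{1/p}\rceil$, so that $\binom Dp\ge(D/p)^p\ge100J$. The first feature is uniform on $2J$ values, split into two sides of $J$ consecutive values. The other $D$ features form an independent uniform vector $z\in\{-1,1\}^D$.

The genuine side has labels from $\pi_0$. Each decoy value $i$ independently draws a fair sign $\sigma_i$ and a uniform $p$-subset $S_i$ of the binary features. Its labels come from $\pi_s$ with $s=\sigma_i\prod_{l\in S_i}z_l$. The model has $2^pJ+1\le k$ cells, and the effect is $-1/3$ throughout the decoy.

Compare the resulting mixture law of the data with the law in which all labels come from $\pi_0$. With primes denoting an independent draw,

$$1+\chi^2=E\Big(1+\frac1{4J}\sum_i\sigma_i\sigma_i'\mathbf 1\{S_i=S_i'\}\Big)^n\le\left(1+\frac{\cosh(n/(4J))-1}{\binom Dp}\right)^J\le e^{0.01}.$$

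The mixtures for the two choices of genuine side are therefore within $0.11$ in total variation. A subgroup with effect above $-1/6$ has more than half of its mass on the genuine side, so it identifies that side. The average probability of doing so is at most $(1+0.11)/2<0.6$. ∎
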